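\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\nj}[1]{\langle #1\rangle}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The threshold of polynomial-time sparse recovery]{Tail conditions on the null space and the exact threshold of polynomial-time sparse signal recovery}
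\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how close to $1$ the lower restricted isometry property (RIP) constant of a matrix with orthonormal rows may be, if sparse signals are to be recovered in polynomial time without an estimate of their support. When the constant of order $K$ is $1-\mu$ and $\mu$ is small, the sharp guarantee for $\ell_1$ minimization is about $4\mu K$ nonzero entries. We give a deterministic polynomial-time decoder that recovers about $7\mu K$. Under a standard average-case hypothesis, no stable polynomial-time decoder reaches $7.1\mu K$. For every ratio $K/k\ge2$ of the order to the sparsity, the exact threshold is given by a variational formula. These results follow from a dichotomy for arbitrary conditions on the tails of null vectors: apart from boundary cases, either our decoder works under the condition or, under the same hypothesis, no efficient stable decoder does. For Gaussian matrices with $m\ge(1-\alpha)n$ rows, the decoder recovers all signals with $0.26n$ nonzero entries, whereas $\ell_1$ minimization stops at about $0.239n$.
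\end{abstract}

\maketitle

\section{Introduction}
Let $x\in\R^n$ have at most $k$ nonzero entries, or be close to such a vector. Compressed sensing \cite{CT,FR} asks to reconstruct $x$ from
\begin{equation}\label{eq:prob}
y=Ax+w,\qquad \norm{w}\le\epsilon,
\end{equation}
where $A\in\R^{m\times n}$ and $m<n$. If any $2k$ columns of $A$ are well conditioned, a search through all supports solves the problem, at an exponential cost. The usual substitute is the convex program
\begin{equation}\label{eq:tail}
\min_{z\in\R^n}\ \|z_{T^c}\|_1\qquad\text{s.t.}\quad\norm{Az-y}\le\epsilon .
\end{equation}
For $T=\emptyset$ this is $\ell_1$ minimization. When $T$ is an estimate of the support, it is known as tail minimization \cite{LLM} or truncated $\ell_1$ minimization \cite{WY}.

For $T=\emptyset$, the analysis under the restricted isometry property (RIP) is complete. Cai and Zhang \cite{CZ} proved that $\delta_{tk}<\sqrt{(t-1)/t}$ suffices for $t\ge4/3$, and this bound is sharp \cite{CZ,DG}. Huang and Li \cite[Theorem 2.6]{HL} showed that \eqref{eq:tail} tolerates any RIP constant below $1$ once $T$ captures the support. They propose to find $T$ adaptively and support this by experiments. This raises two questions.
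\begin{itemize}
\item[(1)] If the support has to be found from $(A,y)$, can an efficient method gain substantially over $\ell_1$ minimization as the RIP constant approaches $1$?
\item[(2)] Where is the limit for all polynomial-time methods, including all efficient rules for updating $T$?
\end{itemize}

We address both questions for \emph{tight} matrices, that is, matrices with orthonormal rows. Row submatrices of orthogonal transforms are tight, and any system of full row rank can be made tight without changing its null space. For a tight matrix, the lower RIP says that every null vector keeps a fixed share of its energy in its tail. This is the spread property of \cite{GLR}.

The known computational lower bounds concern related problems. These include certifying the RIP \cite{DKWB} and the sample complexity of sparse regression with correlated designs \cite{BDT,KKMR}. Recently Lin, Mirrokni and Woodruff \cite{LMW} showed, under a small-set expansion hypothesis, that the exponent of the restricted condition number in sparse least squares cannot be improved. These works do not locate a recovery threshold. On the algorithmic side, we know of no published polynomial-time RIP guarantee beyond that of \cite{CZ}, even for tight matrices.

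Our contributions are the following.
\begin{itemize}
\item We prove a dichotomy for arbitrary conditions on the tails of null vectors (Theorem \ref{th:main}). There is an explicit family of obstructions, which we call models. If the condition excludes every model with a margin, one deterministic decoder recovers all sparse signals stably, at a linear rate and in polynomial time. If it admits a model with a margin, no efficient stable decoder exists, assuming Hypothesis \ref{hyp}.
\item For every $t\ge2$, this gives the exact threshold $\mu_*(t)$ for $1-\delta_{tk,l}$, where $\delta_{tk,l}$ is the lower RIP constant (Theorem \ref{th:rip}). It obeys
\[
\frac1{7.1\,(t+1)}<\mu_*(t)\le\frac1{7\,(t-8/9)},
\]
while the threshold of $\ell_1$ minimization is $(\sqrt t-\sqrt{t-1})^2\sim1/(4t)$. As the RIP constant tends to $1$, the guaranteed sparsity thus grows by a factor of at least $7/4$.
\item For Gaussian matrices with $m/n$ close to $1$, the decoder recovers all $0.26n$-sparse signals (Theorem \ref{th:gauss}). This exceeds the strong threshold $0.239\ldots$ of $\ell_1$ minimization \cite{DMT}.
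\end{itemize}
All recovery guarantees are unconditional. Only the impossibility statements use Hypothesis \ref{hyp}.

The idea is as follows. The known worst cases for $\ell_1$ minimization have a one-dimensional null space, which can simply be searched. A null space that is too large to search contains Gaussian vectors. Adding such a vector to the error of the current estimate moves energy out of the tail, and so tests the RIP more severely than the error alone does.

Several tools are borrowed. Searching a low-dimensional eigenspace is as in \cite{ABS}. The matrix multiplicative weights method is from \cite{AK}, and was used for robust estimation in \cite{DHL}. The special role of the first two conditional moments is known for random designs \cite{DPLB,MM}. Matching an algorithm and a hardness result through a common obstruction follows the pattern of Raghavendra's theorem \cite{Rag}.

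Section 2 states the dichotomy and derives the thresholds from it. Section 3 presents the decoder and proves its linear rate of convergence. Section 4 proves optimality, and Section 5 discusses open problems.

We write $\cN=\ker A$, and $P$ for the orthogonal projection onto $\cN$. We set $\tail_K(z)=\min_{|U|\le K}\norm{z_{U^c}}$, and $\mathbb H_k(z)$ keeps $k$ largest entries of $z$ in magnitude. The symbol $\circ$ is the entrywise product and $\|\cdot\|$ is the operator norm. The letter $G$ denotes a standard normal variable independent of everything else, and $\phi$ is its density. For a random vector $\xi$, put $\|\xi\|_{L^2}=(\E\norm{\xi}^2)^{1/2}$. Running times count arithmetic operations on real numbers.

\section{Recovery Thresholds}

\begin{definition}
The matrix $A$ is \emph{tight} if $AA^\top=I_m$. We denote by $\mu_K(A)=1-\delta_{K,l}$ the largest $\mu$ such that $\norm{Az}^2\ge\mu\norm z^2$ for all $\lceil K\rceil$-sparse $z$.

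An \emph{efficient stable decoder} for a class of pairs $(A,k)$ is a possibly randomized algorithm with the following property, for some constant $C$. Given $(A,k,y,\epsilon)$, where $\epsilon>0$ and \eqref{eq:prob} holds with a $k$-sparse $x$, it returns $\hat x$ with $\norm{\hat x-x}\le C\epsilon$ with probability at least $2/3$. Its running time is polynomial in $n$ and $\log(2+\norm y/\epsilon)$.
\end{definition}

\begin{lemma}\label{le:spread}
Let $A$ be tight, $K$ a positive integer and $0\le\mu\le1$. Then $\mu_K(A)\ge\mu$ if and only if $\tail_K(h)^2\ge\mu\norm h^2$ for all $h\in\cN$.
\end{lemma}
\begin{proof}
Let $I_U$ be the coordinate projection onto $U$. Since $A^\top A=I-P$, the first condition says that $\|PI_U\|^2\le1-\mu$ for all $|U|\le K$. The second says the same of $\|I_UP\|^2$.
\end{proof}

\subsection{A dichotomy for tail conditions}

\begin{definition}
Fix a real scale $k>0$. The \emph{clipped energy} of a random vector $\xi$ is
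\[
\cE_\xi(\tau)=\sum_i\E\min\{\xi_i^2,\tau/k\},\qquad\tau\ge0.
\]
If $\|\xi\|_{L^2}=1$, its \emph{profile} is the function
\[
f_\xi(t)=\sup_{\tau\ge0}\{\cE_\xi(\tau)-t\tau\},\qquad t>0.
\]
The distance between two profiles is $\dist(f,f')=\sup_{t>0}\min\{t,1/t\}\,|f(t)-f'(t)|$.

A \emph{tail condition} is any set $\cC$ of profiles. The pair $(A,k)$ \emph{satisfies} $\cC$ if $A$ is tight and every unit vector of $\cN$ has its profile at scale $k$ in $\cC$.
\end{definition}

Profiles are convex and nonincreasing, with values in $[0,1]$. They depend only on the laws of the individual entries. Throughout the paper $1/\gamma\ge10$ is an integer, and
\[
\cG=\{\gamma^2,2\gamma^2,\ldots,1/\gamma\},\qquad|\cG|=\gamma^{-3}.
\]

\begin{lemma}\label{le:prof}
\begin{itemize}
\item[(a)] If $h$ is a deterministic unit vector and $tk$ is an integer, then $f_h(t)=\tail_{tk}(h)^2$.
\item[(b)] At a common scale,
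\[
|\cE_\xi(\tau)-\cE_{\xi'}(\tau)|\le\sum_i\E|\xi_i^2-\xi_i'^2|\le\|\xi-\xi'\|_{L^2}\big(\|\xi\|_{L^2}+\|\xi'\|_{L^2}\big).
\]
\item[(c)] Let $\|\xi\|_{L^2}=\|\xi'\|_{L^2}=1$, each vector having its own scale. If $|\cE_\xi-\cE_{\xi'}|\le c$ on $\cG$, then $\dist(f_\xi,f_{\xi'})\le c+\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
In (a), bounding the $tk$ largest terms by $\tau/k$ gives $\cE_h(\tau)-t\tau\le\tail_{tk}(h)^2$. Equality holds when $\tau/k$ is the $tk$-th largest of the $h_i^2$, or $0$ if $h$ has fewer entries. Part (b) follows from the Cauchy--Schwarz inequality.

In (c) only $t\in[\gamma,1/\gamma]$ matters. For such $t$ the supremum may be restricted to $\tau\le1/\gamma$, and rounding $\tau$ up to $\cG$ loses at most $t\gamma^2\le\gamma$. Hence $f_\xi(t)\le f_{\xi'}(t)+c+\gamma$, and conversely.
\end{proof}

By (a), the profile of a unit vector records its sorted magnitudes. Tail conditions therefore describe restrictions on null vectors that ignore signs and order. The obstructions to recovery are the following.

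\begin{definition}
A \emph{model} consists of a real number $k>0$ and finitely valued random variables $X_1,\ldots,X_q$, with variances $\sigma_i^2$, such that
\[
\sum_i\PP(X_i\ne0)\le k\qquad\text{and}\qquad\sum_i\sigma_i^2=1.
\]
Its \emph{profiles} $f^\theta$, $0\le\theta\le\pi/2$, are the profiles at scale $k$ of the vectors
\begin{equation}\label{eq:xi}
\xi_i^\theta=(X_i-\E X_i)\cos\theta+\sigma_iG\sin\theta .
\end{equation}
\end{definition}

Thus $\xi^0$ is the error made in estimating a random sparse signal by its mean, and $\xi^{\pi/2}$ is a Gaussian vector with the same variances. By Lemma \ref{le:prof}(b), $f^\theta(t)$ is continuous in $\theta$. Put $a_i=\PP(X_i\ne0)$. The Cauchy--Schwarz inequality gives $(\E X_i)^2\le a_i\E X_i^2$, that is,
\begin{equation}\label{eq:cs}
(1-a_i)(\E X_i)^2\le a_i\sigma_i^2 .
\end{equation}

\begin{theorem}\label{th:main}
Let $\cC$ be a tail condition with $f(2)\ge\mu>0$ for all $f\in\cC$.
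\begin{itemize}
\item[(i)] Suppose that, for some $\gamma$, every model has a profile at distance greater than $10\gamma$ from $\cC$. Let $(A,k)$ satisfy $\cC$. Then for all $x\in\R^n$ and $y=Ax+w$, the iterates $x_j$ of Algorithm \ref{al:2} obey
\begin{equation}\label{eq:rate}
\norm{x_j-x}\le C\big(\norm w+\tail_k(x)\big)+2^{-j}\norm y/\sqrt\mu .
\end{equation}
Each iteration takes time $n^{C'}$. The constants $C$ and $C'$ depend only on $\gamma$ and $\mu$.
\item[(ii)] Suppose that, for some model and some $c>0$, the set $\cC$ contains every profile within distance $c$ of a profile of that model. Then, under Hypothesis \ref{hyp}, the pairs satisfying $\cC$ have no efficient stable decoder, even if it is only required to work for large $k$.
\end{itemize}
\end{theorem}

\begin{remark}
The assumption $f(2)\ge\mu$ says that $\mu_{2k}(A)\ge\mu$, which any stable decoder needs. Algorithm \ref{al:2} uses $\gamma$ and $\mu$ but does not know $\cC$, so the same decoder serves all tail conditions. The theorem leaves undecided only boundary cases, in which neither alternative holds with a margin. Parts (i) and (ii) are proved in Sections 3 and 4.
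\end{remark}

\subsection{The threshold under the RIP}
For $t\ge2$ define
\begin{equation}\label{eq:mustar}
\mu_*(t)=\sup_{\text{models}}\ \min_{0\le\theta\le\pi/2}f^\theta(t).
\end{equation}

\begin{theorem}\label{th:rip}
Fix $t\ge2$ and $\mu\in(0,1)$. Consider the pairs $(A,k)$ with $A$ tight and $\mu_{tk}(A)\ge\mu$.
\begin{itemize}
\item[(i)] If $\mu>\mu_*(t)$, they have a deterministic efficient stable decoder, which satisfies \eqref{eq:rate}.
\item[(ii)] If $\mu<\mu_*(t)$, they have no efficient stable decoder, under Hypothesis \ref{hyp}.
\item[(iii)] The threshold obeys
\[
\frac1{7.1\,(t+1)}<\mu_*(t)\le\frac1{7\,(t-8/9)}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The corresponding threshold of $\ell_1$ minimization is $(\sqrt t-\sqrt{t-1})^2$. Indeed, a multiple of $A$ has $\delta_{tk}\le(1-\mu)/(1+\mu)$, so \cite{CZ} applies above this value. Conversely, as in \cite{CZ,DG}, let $\cN$ be spanned by a vector with $k$ entries equal to $1$ and $\lfloor k/\alpha\rfloor$ entries equal to $\alpha=\sqrt{t/(t-1)}-1$. Then the null space property of order $k$ fails, while as $k\to\infty$
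\[
\mu_{tk}(A)\to\frac{\alpha(1-(t-1)\alpha)}{1+\alpha}=(\sqrt t-\sqrt{t-1})^2 .
\]
This value exceeds $1/(4t-2)$, so Theorem \ref{th:rip} improves on it for every $t\ge2$. For $t=2$, the sharp $\ell_1$ condition $\delta_{2k,l}<0.828\ldots$ is relaxed to $\delta_{2k,l}<61/70=0.871\ldots$.
\end{remark}

\begin{remark}
Part (i) also applies with an estimated support $T$, as in \cite{HL}. Let $x_{T^c}$ be $k$-sparse and $\mu_{|T|+tk}(A)\ge\mu>\mu_*(t)$. By Lemma \ref{le:spread}, every $h\in\cN$ has $\tail_{\lceil tk\rceil}(h_{T^c})^2\ge\mu\norm{h_{T^c}}^2$. The affine space $\{z_{T^c}:Az=y\}$ passes within $\epsilon$ of $x_{T^c}$. Writing it as the solution set of a tight system, we recover $x_{T^c}$ by (i), and then $x_T$ by least squares. For small $\mu$, each index missed by $T$ costs about $1/(7\mu)$ in the order of the RIP. In \cite[Theorem 2.3]{HL} the cost is of order $1/\mu^2$.

Without noise, tightness can be dropped. If $A$ has full row rank, then $(AA^\top)^{-1/2}A$ is tight, has the same null space, and has lower constant at least $\mu_{tk}(A)/\|A\|^2$.
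\end{remark}

\begin{proof}[Proof of Theorem \ref{th:rip}]
For (i), take $\cC=\{f:f(t)\ge\mu\}$. Our pairs satisfy $\cC$ by Lemmas \ref{le:spread} and \ref{le:prof}(a). Every model has a profile at distance at least $(\mu-\mu_*(t))/t$ from $\cC$, so Theorem \ref{th:main}(i) applies.

For (ii), choose $c>0$ and a model with $f^\theta(t)\ge\mu+2c$ for all $\theta$. Theorem \ref{th:main}(ii) applies to $\cC=\{f:f(t)\ge\mu+c\}$. By convexity, the slope of a profile is at least $-1$ on $[1,\infty)$. Hence $f(\lceil tk\rceil/k)\ge\mu$ for $f\in\cC$ and $k\ge1/c$. For such $k$, the pairs satisfying $\cC$ have $\mu_{tk}(A)\ge\mu$.

For (iii), define for $0\le p\le1$ and $b\ge0$
\[
\Psi(p,b)=\sup_{u\ge0}\big\{\E\min\{(\sqrt p+bG)^2,u\}-pu\big\},
\]
and put $p_0=\PP(G>0.6)=0.27425\ldots$. We claim that
\begin{align}
\Psi(p,1/3)&\le1/7&&\text{for all }p,\label{eq:claimA}\\
\Psi(p_0,b)&\ge\max\{0.1409,\ 0.245\,b^2\}&&\text{for all }b.\label{eq:claimB}
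\end{align}

Take any model and choose $\tan\theta=1/(3\sqrt{t-1})$. Coordinates with $\sigma_i=0$ contribute nothing. For the others let $p_i=\min\{1,(t-1)(\E X_i)^2/\sigma_i^2\}$. If $p_i<1$, then conditionally on $X_i=0$ the variable $|\xi_i^\theta|$ has the law of
\[
\frac{\sigma_i\cos\theta}{\sqrt{t-1}}\,|\sqrt{p_i}+G/3|.
\]
Therefore \eqref{eq:claimA} gives, for every $u\ge0$,
\[
\E\min\{(\xi_i^\theta)^2,u\}\le\big(a_i+(1-a_i)p_i\big)u+\frac{\sigma_i^2\cos^2\theta}{7(t-1)}.
\]
This is also true if $p_i=1$. By \eqref{eq:cs}, the coefficient of $u$ is at most $ta_i$. Summing over $i$ with $u=\tau/k$, we obtain
\[
f^\theta(t)\le\frac{\cos^2\theta}{7(t-1)}=\frac1{7(t-8/9)}.
\]

For the lower bound, let $a/(1-a)=p_0/t$. Take the model with $k=a$ and one variable, a Bernoulli variable of parameter $a$ scaled to variance $1$. On the event $X_1=0$ we have $X_1-\E X_1=-\sqrt{p_0/t}$. Keep only this event and use $ta=(1-a)p_0$. For $\theta<\pi/2$ and $b=\sqrt t\tan\theta$ this yields
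\[
f^\theta(t)\ge\frac t{t+p_0}\cdot\frac{\Psi(p_0,b)}{t+b^2}\ge\frac t{t+p_0}\cdot\frac{0.1409}{t+0.58}\ge\frac{0.1409}{t+1}.
\]
The middle step uses \eqref{eq:claimB}, separately for $b^2\le0.58$ and $b^2\ge0.58$. The case $\theta=\pi/2$ follows by continuity. Since $0.1409>1/7.1$, this proves (iii).

We now verify the claims. Write $p=\PP(G>s)$ and $V=\E[G^2;G\le s]=1-p-s\phi(s)$. Bounding the minimum by $u$ on $\{G>s\}$ gives
\[
\Psi(p,b)\le\Psi_1(p,b):=\E[(\sqrt p+bG)^2;G\le s]=p(1-p)-2b\sqrt p\,\phi(s)+b^2V.
\]
As functions of $p$, the quantities $\phi(s)$ and $V$ have derivatives $s$ and $-s^2$. So $\phi(s)$ is concave on $[0,1]$, and $V$ is convex on $[0,1/2]$.

\emph{Proof of \eqref{eq:claimA}.} For $p\ge1/2$ we have $V\le1/2$. Concavity gives $\frac23\phi(s)\ge0.53(1-p)$ and $\sqrt p\ge0.41+0.58p$. Hence
\[
\Psi_1(p,1/3)\le0.7(1-p)(p-0.3)+\tfrac1{18}<0.1414 .
\]
On a subinterval of $[0,1/2]$, replacing $\sqrt p$, $\phi(s)$ and $V$ by their chords can only increase $\Psi_1$. Consequently $\Psi_1(p,1/3)$ exceeds the larger of its two endpoint values by at most
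\[
\omega=\tfrac14\big((\Delta p)^2+\tfrac23\,\Delta\sqrt p\;\Delta\phi\big),
\]
where $\Delta$ denotes the increment over the interval. In the following table all values are rounded up, and $\omega$ refers to the interval between a node and the next one.
\begin{center}\small
\begin{tabular}{c|cccccccc}
$s$&$0$&$0.2$&$0.4$&$0.6$&$0.8$&$1$&$1.5$&$\infty$\\\hline
$\Psi_1$&.11750&.13030&.13819&.14113&.13991&.13583&.12213&.11112\\
$\omega$&.00165&.00169&.00161&.00144&.00121&.00474&.00670&
\end{tabular}
\end{center}
The largest resulting bound is $0.14113+0.00161<1/7$.

\emph{Proof of \eqref{eq:claimB}.} Let $\psi(u)=\E\min\{G^2,u\}$, so that
\begin{equation}\label{eq:psi}
\psi(1.21)=0.5777\ldots.
\end{equation}
A shift makes $|G|$ stochastically larger. Thus
\[
\Psi(p_0,b)\ge b^2\big(\psi(1.21)-1.21p_0\big)\ge0.245\,b^2,
\]
which exceeds $0.1409$ for $b\ge0.76$. Also $\Psi(p_0,0)=p_0(1-p_0)>0.19$.

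For $0<b\le0.76$, take $u=(\sqrt{p_0}+0.6b)^2$ and put $r=0.6+2\sqrt{p_0}/b$. The clipping is active exactly when $G>0.6$ or $G<-r$. Using $\E[G(G-r)_+]=\PP(G>r)$, we get
\[
\Psi(p_0,b)\ge\Psi_1(p_0,b)-b^2\,\E[(G+0.6)(G-r)_+]\ge\Psi_1(p_0,b)-\chi(b),
\]
where $\chi(b)=b^2(1+0.6/r)\PP(G>r)$ is increasing in $b$. Completing the square gives
\[
\Psi_1(p_0,b)\ge0.1411+0.525\,(b-b_0)^2,\qquad b_0=0.3318\ldots.
\]
Finally, $\chi(0.4)<0.0002$, $\chi(0.53)<0.002$ and $\chi(0.76)<0.019$. The square term exceeds $0.002$ for $b\ge0.4$ and exceeds $0.02$ for $b\ge0.53$. Hence $\Psi(p_0,b)\ge0.1409$ on each of the three intervals.
\end{proof}

\subsection{Uniform recovery from Gaussian measurements}

\begin{theorem}\label{th:gauss}
There are constants $\alpha,\gamma,\mu>0$ with the following property. Let $(1-\alpha)n\le m<n$, let $A$ be obtained by orthonormalizing the rows of an $m\times n$ standard Gaussian matrix, and let $k=\lfloor0.26n\rfloor$. With probability tending to $1$ as $n\to\infty$, Algorithm \ref{al:2} satisfies \eqref{eq:rate} for all $x$ and $w$ simultaneously.
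\end{theorem}

\begin{remark}
Equivalently, a Gaussian code of a fixed positive rate, as in \cite{CT}, can be decoded in polynomial time from a fraction $0.26$ of adversarial errors. Dwork, McSherry and Talwar \cite{DMT} proved that $\ell_1$ minimization fails beyond the fraction $0.239\ldots$. Khajehnejad, Xu, Avestimehr and Hassibi \cite[Section 1]{KXAH} raised the question whether a polynomial-time algorithm can have a better strong threshold than $\ell_1$ minimization. Theorem \ref{th:gauss} answers it positively for $m/n$ close to $1$.
\end{remark}

The proof uses the following lemma, which is needed again in Section 4.

\begin{lemma}\label{le:lln}
Fix $\gamma$, $k_0>0$, and $\sigma_1,\ldots,\sigma_q$ with $\sum_i\sigma_i^2=1$. Let $b_1,\ldots,b_q$ be centered isotropic random vectors in $\R^d$ with subgaussian norms bounded by a fixed constant. Let the rows of $B\in\R^{qN\times d}$ be independent, with $N$ copies of each $\sigma_ib_i^\top/\sqrt N$. There is a constant $M$ such that, if $N\ge Md$, $N\to\infty$ and $k/N\to k_0$, the following hold with probability tending to $1$.
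\begin{itemize}
\item[(a)] $\|B^\top B-I\|\le\gamma$.
\item[(b)] For every unit $u\in\R^d$, the profile of $Bu/\norm{Bu}$ at scale $k$ is within $4\gamma$ of the profile of $(\sigma_i\nj{b_i,u})_{i\le q}$ at scale $k_0$.
\end{itemize}
\end{lemma}
\begin{proof}
The sample covariance of $N$ isotropic subgaussian vectors differs from $I$ by $O(\sqrt{d/N})+o(1)$ in operator norm, with probability tending to $1$ \cite[Theorem 4.6.1]{Ver}. Applying this to each $i$ gives (a).

Fix $u$ and $\tau\in\cG$. The clipped energy of the realized vector $Bu$ is a sum of $qN$ independent terms in $[0,\tau/k]$. Its mean differs from the clipped energy of $(\sigma_i\nj{b_i,u})_i$ by at most $q\tau|N/k-1/k_0|=o(1)$. By Hoeffding's inequality, it deviates from its mean by more than $\gamma$ with probability at most $2e^{-cN}$, where $c$ depends only on $\gamma$, $q$ and $k_0$.

For large $M$ we may take a union bound over $\cG$ and a $\gamma/6$-net of the sphere, of size at most $(18/\gamma)^d$. By (a) and Lemma \ref{le:prof}(b), the two energies are $3$-Lipschitz and $2$-Lipschitz in $u$. So they differ by at most $2\gamma$ for all unit $u$ and all $\tau\in\cG$. Normalizing $Bu$ changes its energy by at most $|\norm{Bu}^2-1|\le\gamma$. Now apply Lemma \ref{le:prof}(c).
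\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
Let $\kappa=0.26$, and let $f_G$ be the profile of the scalar $G$ at scale $\kappa$. Thus $f_G(t)=\sup_u\{\psi(u)-\kappa tu\}$. We have $f_G(2)>0$ because $\psi'(0)=1>2\kappa$. By \eqref{eq:psi}, $f_G(1)>0.263$.

We claim that, for some $c>0$, every model has a profile at distance greater than $c$ from $f_G$. Granting this, let $\cC$ be the ball of radius $4\gamma$ around $f_G$. For small $\gamma$ it meets the assumptions of Theorem \ref{th:main}(i), with $\mu=f_G(2)/2$. The space $\cN$ has the law of the range of a Gaussian $n\times(n-m)$ matrix. By Lemma \ref{le:lln} with $q=1$ and $\alpha=1/M$, the pair $(A,k)$ satisfies $\cC$ with probability tending to $1$.

Suppose the claim fails. Then there is a sequence of models along which $f^0$ and $f^{\pi/2}$ both tend to $f_G$. For each of them, with scale $k'$, put $s_i=k'\sigma_i^2/\kappa$ and $\nu=\sum_i\sigma_i^2\delta_{s_i}$. Then
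\[
\cE_{\xi^{\pi/2}}(\kappa u)=\int\psi(u/s)\,d\nu(s).
\]
Pass to a subsequence along which $\nu$ tends weakly to a probability measure $\nu_\infty$ on $[0,\infty]$. The energies then converge for each $u>0$. By the argument of Lemma \ref{le:prof}(c), the profiles converge to the Legendre transform of the limit. A bounded concave nondecreasing function on $(0,\infty)$ is determined by this transform, so
\[
\int\psi(u/s)\,d\nu_\infty(s)=\psi(u)\qquad\text{for all }u>0.
\]
Dividing by $u$ and letting $u\downarrow0$ gives $\int s^{-1}d\nu_\infty=1$, by monotone convergence. As $\psi$ is strictly concave, Jensen's inequality forces $\nu_\infty=\delta_1$.

Now take $\theta=0$ and bound each clipped square by $\tau/k'$ on the event $X_i\ne0$. By \eqref{eq:cs}, for every $c'>0$,
\[
f^0(1)\le\sum_i(1-a_i)(\E X_i)^2\le\sum_ia_i\sigma_i^2\le(1+c')\kappa+\nu\{s>1+c'\}.
\]
In the limit $f_G(1)\le\kappa=0.26$, which is a contradiction.
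\end{proof}

\section{A reweighting algorithm for sparse recovery}
In this section $\cC$, $\gamma$ and $\mu$ are as in Theorem \ref{th:main}(i), and $(A,k)$ satisfies $\cC$. We set
\[
\eta=\gamma^6,\qquad\beta=\eta/8,\qquad\zeta=\eta/64,\qquad\Theta=\gamma\mathbb Z\cap[0,\pi/2].
\]
Given an estimate $z$, we look for a direction correlated with its normalized error $h\in\cN$. In place of an estimated support, the algorithm keeps a positive semidefinite matrix $\Sigma$ of trace $1$ as a guess for $hh^\top$. Each round either finds a good direction or corrects $\Sigma$.

\subsection{A separation lemma}
For a random vector $H\in\R^n$ and a probability vector $v\in\R^n$, define the table
\[
e(H,v)_{\theta,\tau}=\sum_{i=1}^n\E\min\big\{(H_i\cos\theta+\sqrt{v_i}\,G\sin\theta)^2,\ \tau/k\big\},\qquad(\theta,\tau)\in\Theta\times\cG.
\]
A \emph{guess} is a table $g$ with entries in $\{0,\gamma,2\gamma,\ldots,1\}$. The number of guesses depends only on $\gamma$.

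For $z\in\R^n$, let $\cK(z,v,g)$ be the set of $n$-tuples of laws of variables $H_1,\ldots,H_n$ such that
\begin{gather*}
H_i\in\big(\{-z_i\}\cup\tfrac\zeta n\mathbb Z\big)\cap[-2,2]\quad\text{for all }i,\\
\sum_i\PP(z_i+H_i\ne0)\le k,\qquad\|e(H,v)-g\|_\infty\le3\gamma .
\end{gather*}
These constraints are linear in the probabilities. So $\cK(z,v,g)$ is a polytope with $O_\gamma(n^2)$ variables and constraints. We write $H\in\cK(z,v,g)$ for a vector with independent entries having such laws.

\begin{lemma}\label{le:sep}
Let $h\in\cN$ be a unit vector. Let $\Sigma\succeq0$ have range in $\cN$, trace $1$, diagonal $v$, and $\|\Sigma\|<\eta$. Let $g$ be a guess with $\|e(h,v)-g\|_\infty\le\gamma$. Then every $H\in\cK(z,v,g)$ obeys
\begin{equation}\label{eq:sep}
\norm{\E H}+\|v-\E(H\circ H)\|_1\ge\eta .
\end{equation}
\end{lemma}
\begin{proof}
We first show that for each $\theta\in\Theta$ there is a unit vector $h^\theta\in\cN$ with
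\begin{equation}\label{eq:real}
|\cE_{h^\theta}(\tau)-e(h,v)_{\theta,\tau}|\le2\gamma\qquad\text{for all }\tau\in\cG.
\end{equation}
Let $\xi=h\cos\theta+\Sigma^{1/2}W\sin\theta$, where $W$ is standard Gaussian in $\R^n$. Then $\xi\in\cN$ and $\E\norm\xi^2=1$. The variable $F_\tau(\xi)=\sum_i\min\{\xi_i^2,\tau/k\}$ has mean $e(h,v)_{\theta,\tau}$, and $\norm{\nabla F_\tau(\xi)}\le2\norm\xi$. The Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}F_\tau(\xi)\le4\|\Sigma\|\,\E\norm\xi^2<4\eta.
\]
The same bound holds for $F_\infty(\xi)=\norm\xi^2$. Since $(\gamma^{-3}+1)\,4\eta/\gamma^2<1$, Chebyshev's inequality provides a realization of $\xi$ for which all $F_\tau$, $\tau\in\cG\cup\{\infty\}$, are within $\gamma$ of their means. Normalizing it changes each $F_\tau$ by at most $\gamma$. This proves \eqref{eq:real}.

Suppose now that $H$ violates \eqref{eq:sep}. Let $s_i^2=\operatorname{Var}H_i$ and $s^2=\sum_is_i^2$. Then
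\[
\sum_i(s_i-\sqrt{v_i})^2\le\sum_i|s_i^2-v_i|\le\|v-\E(H\circ H)\|_1+\norm{\E H}^2<\eta,
\]
and in particular $|s-1|<\eta$. The variables $X_i=(z_i+H_i)/s$ form a model at scale $k$. Its vectors \eqref{eq:xi} satisfy
\[
\big\|\xi^\theta-(H\cos\theta+\sqrt v\,G\sin\theta)\big\|_{L^2}\le|s-1|+\eta+\sqrt\eta\le3\gamma^3 .
\]
By Lemma \ref{le:prof}(b), $|\cE_{\xi^\theta}(\tau)-e(H,v)_{\theta,\tau}|\le\gamma$ on $\Theta\times\cG$. Moreover $\|e(H,v)-e(h,v)\|_\infty\le4\gamma$.

Every $\theta'\in[0,\pi/2]$ is within $\gamma$ of some $\theta\in\Theta$. Then $\|\xi^{\theta'}-\xi^\theta\|_{L^2}\le\gamma$, so these two vectors have energies within $2\gamma$ of each other. Adding the errors to \eqref{eq:real} gives $|\cE_{\xi^{\theta'}}-\cE_{h^\theta}|\le9\gamma$ on $\cG$. By Lemma \ref{le:prof}(c), every profile of this model lies within $10\gamma$ of $\cC$. This contradicts the assumption on $\cC$.
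\end{proof}

When $\cK=\cK(z,v,g)$ is nonempty, consider the concave program
\begin{equation}\label{eq:game}
\max_{\norm\lambda\le1,\ \|D\|_\infty\le1}\ \ \min_{H\in\cK}\ \ \nj{\lambda,\E H}+\nj{D,\,v-\E(H\circ H)}
\end{equation}
over $\lambda,D\in\R^n$. By the minimax theorem, its value is the minimum over $\cK$ of the left side of \eqref{eq:sep}. The inner minimum is a linear program, whose solution also gives a supergradient of norm $O(n)$. Projected supergradient ascent therefore solves \eqref{eq:game} to accuracy $\eta/2$ in polynomial time.

\subsection{Finding a direction of descent}
Algorithm \ref{al:1} explores a tree. Each node carries a symmetric operator $Q$ on $\cN$, and exponentials and traces are taken on $\cN$. If $\cN=\{0\}$, the output is the empty list.

\begin{algorithm}[ht]
\caption{Candidate directions $\cL(z)$}\label{al:1}
\raggedright
\textbf{Input:} $\cN$, $k$, $\gamma$ and $z\in\R^n$.

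Put $J=\lfloor\beta^{-2}\log n\rfloor+1$. Start from an empty list and a root with $Q=0$. At every node of depth less than $J$:
\begin{itemize}
\item[1.] Let $\Sigma=e^{-\beta Q}/\tr e^{-\beta Q}$, extended by $0$ on $\cN^\perp$. Let $v$ be its diagonal.
\item[2.] If $\|\Sigma\|\ge\eta$, take a unit top eigenvector $u$ of $\Sigma$. Add $\pm u$ to the list, and create one child $Q+L$ with $L=uu^\top$.
\item[3.] Otherwise, for each guess $g$ with $\cK(z,v,g)\ne\emptyset$, find a solution $(\lambda,D)$ of \eqref{eq:game} to accuracy $\eta/2$. Add $\lambda$ to the list, and create a child $Q+L$ with $L=P\operatorname{Diag}(D)P$.
\end{itemize}
\textbf{Output:} the list $\cL(z)$.
\end{algorithm}

The tree has bounded degree and depth $O_\gamma(\log n)$. Hence the list size and the running time are $n^{O_\gamma(1)}$. The estimates in this section all have constant slack, so eigenvectors, exponentials and Gaussian integrals are needed only to inverse polynomial accuracy.

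\begin{prop}\label{pr:list}
Let $h\in\cN$ be a unit vector such that $z+h$ is within distance $\zeta$ of a $k$-sparse vector. Then some $u\in\cL(z)$ has $\norm u\le1$ and $\nj{u,h}\ge\beta$.
\end{prop}
\begin{proof}
All listed vectors have norm at most $1$. Suppose that $\nj{u,h}<\beta$ for all of them. We claim that every node of depth less than $J$ then has a child $Q+L$ with
\begin{equation}\label{eq:gap}
\tr(L\Sigma)-\nj{h,Lh}\ge2\beta .
\end{equation}
In Step 2, the left side is at least $\eta-\beta^2\ge2\beta$.

Consider Step 3. Let $x'$ be $k$-sparse with $\norm{x'-z-h}\le\zeta$. Obtain $\tilde h$ from $x'-z$ by rounding the entries on the support of $x'$ toward zero, to $\frac\zeta n\mathbb Z$. Then $z+\tilde h$ is $k$-sparse and
\[
\norm{\tilde h-h}\le2\zeta,\qquad\|\tilde h\circ\tilde h-h\circ h\|_1\le6\zeta .
\]
The entries of $e(h,v)$ lie in $[0,1]$, so some guess $g$ is within $\gamma$ of this table. By Lemma \ref{le:prof}(b), $\|e(\tilde h,v)-e(h,v)\|_\infty\le6\zeta\le\gamma$. Thus the deterministic vector $\tilde h$ belongs to $\cK(z,v,g)$. By Lemma \ref{le:sep}, the value of \eqref{eq:game} is at least $\eta$. The pair computed for this guess therefore obeys
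\[
\nj{\lambda,\tilde h}+\nj{D,\,v-\tilde h\circ\tilde h}\ge\eta/2=4\beta .
\]
Replacing $\tilde h$ by $h$ costs at most $8\zeta=\beta$, and $\nj{\lambda,h}<\beta$. Hence $\nj{D,v-h\circ h}\ge2\beta$, which is \eqref{eq:gap}.

Follow such children from the root. This gives matrices $\Sigma_j$ and $L_j$, $1\le j\le J$, with $\|L_j\|\le1$. We finish with the potential argument of \cite{AK}. Let $\Phi_j=\tr\exp(-\beta(L_1+\cdots+L_j))$, so that $\Phi_0\le n$. The Golden--Thompson inequality and the bound $e^{-a}\le1-a+a^2$ for $|a|\le1$ give
\[
\Phi_j\le\Phi_{j-1}\exp\big(-\beta\tr(L_j\Sigma_j)+\beta^2\big).
\]
On the other hand, $\Phi_J\ge\exp(-\beta\sum_j\nj{h,L_jh})$, because $h$ is a unit vector of $\cN$. Combining these bounds with \eqref{eq:gap}, we get $2\beta^2J\le\log n+\beta^2J$. This contradicts the choice of $J$.
\end{proof}

\subsection{Linear rate of convergence}
We cannot tell which member of $\cL(z)$ is the good one. However, a bounded number of good steps halves the residual, and the residual can be observed. Algorithm \ref{al:2} tries all sequences of that length and keeps the best result.

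\begin{algorithm}[ht]
\caption{The decoder}\label{al:2}
\raggedright
\textbf{Input:} $A$, $y$, $k$, $\gamma$ and $\mu$.

Start from $x_0=0$. For $j=0,1,2,\ldots$:
\begin{itemize}
\item[1.] Let $r=\norm{y-Ax_j}$. If $r=0$, set $x_{j+1}=x_j$ and skip Steps 2--4.
\item[2.] Let $\cZ=\{x_j+A^\top(y-Ax_j)\}$. Let $\mathcal R$ consist of the numbers $(1+\zeta/2)^l\,r/8$, $l=0,1,\ldots$, that are at most $2r/\sqrt\mu$.
\item[3.] Repeat $\lceil256/(\mu\beta^2)\rceil$ times: add to $\cZ$ all points $z+\beta RPu$ with $z\in\cZ$, $R\in\mathcal R$ and $u\in\cL(z/R)$.
\item[4.] Among $x_j$ and the vectors $\mathbb H_k(z)$, $z\in\cZ$, let $x_{j+1}$ have the smallest residual.
\end{itemize}
\textbf{Output:} the iterates $x_j$.
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
The size of $\mathcal R$ and the number of repetitions depend only on $\gamma$ and $\mu$. This gives the running time.

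Put $\epsilon=\norm w+\tail_k(x)$. Since $\|A\|=1$, we may replace $x$ by $\mathbb H_k(x)$. So assume that $x$ is $k$-sparse and $\norm{y-Ax}\le\epsilon$. Write $r_j=\norm{y-Ax_j}$. As $\mu_{2k}(A)\ge\mu$,
\begin{equation}\label{eq:res}
\norm{x_j-x}\le(r_j+\epsilon)/\sqrt\mu .
\end{equation}
We claim that
\begin{equation}\label{eq:half}
r_{j+1}\le r_j/2\qquad\text{whenever}\quad r_j>16\epsilon/\zeta .
\end{equation}
The residuals never increase, so the claim gives $r_j\le\max\{2^{-j}\norm y,16\epsilon/\zeta\}$. Inserting this into \eqref{eq:res} proves \eqref{eq:rate}.

To prove \eqref{eq:half}, let $r=r_j$. All points of $\cZ$ lie in the affine space $\{z:Az=y\}$. Let $\bar x$ be the projection of $x$ onto this space, so that $\norm{\bar x-x}\le\epsilon$. The first point of $\cZ$ is the projection of $x_j$. By \eqref{eq:res}, it is within $2r/\sqrt\mu$ of $\bar x$.

Suppose that $z\in\cZ$ and that $\rho=\norm{\bar x-z}$ lies in $[r/8,2r/\sqrt\mu]$. Choose $R\in\mathcal R$ with $R\le\rho\le(1+\zeta/2)R$, and put $h=(\bar x-z)/\rho\in\cN$. Then
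\[
\norm{z/R+h-x/R}\le(\rho/R-1)+\epsilon/R\le\zeta .
\]
Proposition \ref{pr:list} provides $u\in\cL(z/R)$ with $\nj{Pu,h}\ge\beta$. For $z'=z+\beta RPu$ we obtain
\[
\norm{\bar x-z'}^2\le\rho^2-2\beta^2R\rho+\beta^2R^2\le\rho^2-\beta^2r^2/64 .
\]
The squared distance starts at no more than $4r^2/\mu$. So after Step 3 some $z\in\cZ$ is within $r/8$ of $\bar x$. For this point,
\[
\norm{\mathbb H_k(z)-x}\le2\norm{z-x}\le r/4+2\epsilon .
\]
Hence $r_{j+1}\le r/4+3\epsilon\le r/2$, which proves \eqref{eq:half}.
\end{proof}

\section{Optimality of the decoder}
The lower bound rests on the difficulty of finding one non-Gaussian direction in data whose first two moments carry no information about it.

\begin{hypothesis}\label{hyp}
Fix finitely valued variables $Y_1,\ldots,Y_q$ of mean $0$ and variance $1$, a number $\rho\in(0,1)$, and an integer $M$. Let $u_*$ be a uniformly random unit vector in $\R^d$. For each $i$ we are given $Md$ independent samples of
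\[
b_i=\big(\sqrt{1-\rho^2}\,Y_i+\rho G\big)u_*+(I-u_*u_*^\top)W,
\]
where $W$ is an independent standard Gaussian vector in $\R^d$. No randomized polynomial-time algorithm finds, for all large $d$ and with probability at least $1/2$, a unit vector $\hat u$ with $|\nj{\hat u,u_*}|\ge1/2$.
\end{hypothesis}

\begin{remark}
With $i$ as the label, this is a single-index model of generative exponent at least $3$. Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB} give statistical query and low-degree lower bounds for such models, which indicate that about $d^{3/2}$ samples are needed. See also \cite{DKS} for the case $q=1$. Hypothesis \ref{hyp} asserts only that $O(d)$ samples do not suffice. The fixed noise level $\rho$ excludes the known lattice attacks on noiseless instances \cite{ZSWB}.

The constant $7.1$ in Theorem \ref{th:rip} needs only $q=1$ and a two-valued $Y_1$. That case is the problem of separating a mixture of two Gaussians with a common unknown covariance.
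\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Let the model be $X_1,\ldots,X_q$, with scale $k_0$. Deleting variables of variance zero does not change its profiles, so we may put $Y_i=(X_i-\E X_i)/\sigma_i$. Suppose that an efficient stable decoder exists, with constant $C$. Choose $\rho=1/(16(C+1))$, then $\gamma\le c/4$, and then an integer $M\ge2$ as in Lemma \ref{le:lln}. The vectors $b_i$ of Hypothesis \ref{hyp} are centered, isotropic and subgaussian for each fixed $u_*$.

Let $N=Md$ and $n=qN$. Given the samples $b_{i,l}$, $l\le N$, form the matrix $B$ with rows $\sigma_ib_{i,l}^\top/\sqrt N$. Compute a tight $A$ whose null space is the range of $B$, and set
\[
z_{i,l}=\E X_i/\sqrt N,\qquad y=Az,\qquad k=\lceil k_0N+N^{2/3}\rceil,\qquad\epsilon=2\rho .
\]
We check that, with probability tending to $1$, this is a valid input for the decoder.

For a unit $u\in\R^d$, define $\theta$ by $\cos\theta=\sqrt{1-\rho^2}\,|\nj{u,u_*}|$. Then $|\sigma_i\nj{b_i,u}|$ has the same law as $|\xi_i^\theta|$ for every $i$. By Lemma \ref{le:lln}, every unit vector of $\cN$ has a profile within $4\gamma\le c$ of some $f^\theta$. Hence $(A,k)$ satisfies $\cC$.

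Let $Y_{i,l}$ be the copy of $Y_i$ used in the sample $b_{i,l}$, and put
\[
x_{i,l}=(\E X_i+\sigma_iY_{i,l})/\sqrt N .
\]
These entries are independent copies of the $X_i/\sqrt N$. By Chebyshev's inequality, $x$ is $k$-sparse with probability tending to $1$. By the law of large numbers,
\[
\norm{x-z-Bu_*}^2\to\big(1-\sqrt{1-\rho^2}\big)^2+\rho^2\le2\rho^2
\]
in probability. Since $AB=0$, we get $\norm{y-Ax}\le\norm{x-z-Bu_*}\le\epsilon$. The input is therefore valid, and $\norm y/\epsilon$ is bounded independently of $d$.

Run the decoder for its polynomial time bound. With probability at least $2/3-o(1)$ it returns $\hat x$ with $\norm{\hat x-x}\le2C\rho$. Let $u'=B^+(\hat x-z)$, where $B^+$ is the pseudoinverse. Lemma \ref{le:lln}(a) gives $\|B^+\|\le2$, so
\[
\norm{u'-u_*}\le2\norm{\hat x-z-Bu_*}\le4(C+1)\rho=1/4 .
\]
The unit vector $\hat u=u'/\norm{u'}$ then has $\nj{\hat u,u_*}\ge1/2$. This contradicts Hypothesis \ref{hyp}.
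\end{proof}

\section{Discussions}
For tight matrices, a polynomial-time decoder can gain a constant factor in sparsity over $\ell_1$ minimization as the RIP constant approaches $1$. Under Hypothesis \ref{hyp}, formula \eqref{eq:mustar} gives the exact extent of the gain. In particular, no efficient rule for updating $T$ in \eqref{eq:tail} can give stable recovery for all tight matrices with $\delta_{2k,l}\le\delta$, once $\delta>1-\mu_*(2)$. The good support estimate assumed in \cite[Theorem 2.6]{HL} cannot in general be computed efficiently.

Several problems remain. First, the exponent in our running time is very large and grows as the threshold is approached. We do not know whether a practical method, such as the adaptive tail minimization of \cite{HL}, achieves a comparable gain. Second, we have bounded $\mu_*(t)$ but have not evaluated it. It would be useful to know whether a single Bernoulli variable attains the supremum in \eqref{eq:mustar}. Third, a tight matrix has $\mu_K(A)\le m/n$, so our results concern a number of measurements proportional to $n$. Finally, one would like to replace Hypothesis \ref{hyp} by a worst-case assumption.

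\end{document}
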